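\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Identify}{\textnormal{\textsc{Identify}}}
\allowdisplaybreaks

\title{Instance-Wise and Sharp Bounds for\\ Private Selection via Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

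\begin{abstract}
Leeman and Manurangsi~\cite{LM} showed that adaptive Gaussian queries with total budget $\rho$ can select among $m$ candidates with expected error $O(\log m\cdot(\log\log m)^{11}/\sqrt\rho)$. We replace this guarantee by a trade-off between budget and error for each sorted vector of losses, with the optimal leading constant. Up to a correction for the nearest competitors, the budget needed to match the $k$-th smallest of the integer losses $\ell_{(1)}\le\dots\le\ell_{(m)}$ is
\[
(4\pm o(1))\sum_{i\ge 2k}\frac{1}{i\cdot\max\{1,\ell_{(i)}-\ell_{(k)}\}^2}.
\]
Our algorithm knows nothing about the losses, while our lower bound allows the sorted losses to be public. In the worst case, we obtain expected error $O(\log m/(\rho+\sqrt\rho))$ for all $\rho>0$. For $(\log\log m)^4\ll\rho\ll\log m$, we prove that the optimal worst-case expected error is $(2\pi^2/3+o(1))\ln m/\rho$.
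\end{abstract}

\section{Introduction}

Many algorithms in differential privacy (DP)~\cite{DMNS} are assembled from two tools. One adds noise to a statistic of low sensitivity. The other, the Exponential Mechanism~\cite{MT}, solves the following problem.

\begin{definition}[Selection]
We are given a public set $\Y$ of $m\ge2$ candidates, each with a public sensitivity-1 loss function $\ell_y$. On a private input $X$, an algorithm returns some $y_\out\in\Y$. Its \emph{error} is $\ell_{y_\out}(X)-\min_y\ell_y(X)$. We usually omit the argument $X$.
\end{definition}

The $\eps$-DP Exponential Mechanism has expected error at most $2\ln m/\eps$. In terms of zero-concentrated DP (zCDP)~\cite{BS}, it is both $\frac{\eps^2}{2}$-zCDP and $\eps$-zCDP. It therefore attains error $O(\log m/(\rho+\sqrt\rho))$ under $\rho$-zCDP. Steinke~\cite{Ste} asked how well the first tool can do the job of the second. We use the formulation of his model given in~\cite{LM}.\footnote{In~\cite{Ste}, all queries have the same budget. The reduction in~\cite[Appendix A]{LM} rounds each budget up to a multiple of a fixed unit. With a small enough unit, it increases the total budget by a factor arbitrarily close to one, so our constants apply to both versions.}

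\begin{definition}[Gaussian Mechanism with Budget]
An algorithm with budget $\rho$ accesses $X$ through a bounded number of adaptive queries. In round $i$ it chooses a sensitivity-1 function $q_i$ and a number $\rho_i>0$, and observes $q_i(X)+\cN(0,\frac1{2\rho_i})$. Every execution must satisfy $\sum_i\rho_i\le\rho$.
\end{definition}

Steinke's binary tree algorithm has expected error $O(\log^{3/2}m/\sqrt\rho)$. The best published bound we know of is the main theorem of Leeman and Manurangsi~\cite{LM}, which gives $O(\log m\cdot(\log\log m)^{11}/\sqrt\rho)$ for every $\rho>0$. For constant $\rho$, error $\Omega(\log m)$ is unavoidable in the worst case~\cite{SU}. Nonlinear queries are essential: Asi et al.~\cite{AFN} show that selection from noisy sums requires $\Omega(\sqrt{m/\rho})$ records.

These results concern the order of the error on the hardest input. Other inputs can be much easier. For example, \cite{LM} observe that the binary tree finds the best candidate when it leads by roughly $\sqrt{\log m\log\log m/\rho}$, and margin-dependent guarantees are known under approximate DP~\cite{CHS}. This raises a finer question: how much budget does a given vector of losses require?

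\subsection{Our Contribution}

Sort the losses as $\ell_{(1)}\le\dots\le\ell_{(m)}$, and call this sequence the \emph{profile}. Put $\ell_{(i)}=\infty$ for $i>m$, and let $w=(\ln\ln m)^4$. For $k\in[m]$ and $i\ge k$, define
\begin{equation}\label{eq:H}
\Delta_k=\ell_{(k)}-\ell_{(1)},\qquad
D_{k,i}=\max\{1,\ell_{(i)}-\ell_{(k)}\},\qquad
G_k=\frac1{D_{k,2k}^2},\qquad
H_k=\sum_{i\ge2k}\frac1{iD_{k,i}^2}.
\end{equation}
We show that error $\Delta_k$ costs a budget of about $4H_k$. Our upper and lower bounds treat the nearest competitors differently, so we also define
\begin{equation}\label{eq:Hpm}
H_k^+=H_k+wG_k,\qquad
H_k^-=\sum_{i\ge e^wk}\frac1{iD_{k,i}^2},\qquad
\nu^\pm(r)=\min\{\Delta_k: H_k^\pm\le r\}.
\end{equation}
Note that $0\le H_k^+-H_k^-\le2wG_k$, and that $\nu^\pm$ is well defined because $H_m^\pm=0$.

\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:informal1}
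There is an algorithm with budget $\rho$ whose error on every input is at most $\nu^+\big(\frac{\rho}{4+o(1)}\big)+\sqrt{w/\rho}$ with probability $1-o(1)$. Conversely, fix any integer profile and any algorithm with budget $\rho$. On some input with that profile, its error is at least $\nu^-\big(\frac{\rho}{4-o(1)}\big)$ with probability $1-o(1)$.
\end{theorem}

The $o(1)$ terms vanish as $m\to\infty$, uniformly in $\rho$ and in the profile. The lower bound holds for counting losses, with neighboring inputs differing in one record. The two budget thresholds for rank $k$ agree, including the constant, whenever $wG_k=o(H_k)$. With no such condition, the two bounds still agree up to a factor $(\log\log m)^{O(1)}$ in the budget and an additive $O(1/\sqrt\rho)$ in the error (Lemma~\ref{lem:compare}).

For an example, let $\rho\le1$ and fix a continuous nondecreasing $g:[0,1]\to(0,\infty)$. Suppose that $\Delta_i=\lceil g(\ln i/\ln m)\sqrt{\ln m/\rho}\,\rceil$ for $i\ge2$. Then $H_1^\pm=(1+o(1))\rho\int_0^1g^{-2}$. So the best achievable probability of finding the best candidate tends to one if $\int_0^1g^{-2}<1/4$, and to zero if $\int_0^1g^{-2}>1/4$. In both cases, the Exponential Mechanism with $\eps=\Theta(\sqrt\rho)$ finds it with probability only $m^{-1+o(1)}$.

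The same tools improve the worst-case bound of~\cite{LM}, in its dependence on $\rho$ as well as on $m$.

\begin{theorem}[Informal; see Theorem~\ref{thm:worst}]\label{thm:informal2}
For every $\rho>0$, Selection can be solved with expected error $O(\log m/(\rho+\sqrt\rho))$. If $(\log\log m)^4\ll\rho\ll\log m$, the optimal worst-case expected error in the model is
$\big(\frac{2\pi^2}{3}+o(1)\big)\frac{\ln m}{\rho}$.
\end{theorem}

Thus Gaussian queries match the order of the Exponential Mechanism's guarantee at every budget. In the stated range they cannot match its constant: they lose a factor of $\pi^2/3$ against the bound $2\ln m/\rho$.

Here is where the formula comes from. Suppose we have learned $t$ nats of a random hash of the best candidate. The strongest competitor consistent with the hash then has rank about $e^t$. So the next hash bit can be encoded in a sensitivity-1 query whose two values are $D_{1,e^t}$ apart. Such queries transmit $D_{1,e^t}^2/4$ nats per unit of budget, and the total cost is $4\int D_{1,e^t}^{-2}\,dt\approx4H_1$. To aim at rank $k$, we first subsample at rate about $1/k$. The main difficulty in the lower bound is to show that the costs of different scales add up, although one query can depend on all scales at once.

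\paragraph{Sources of the techniques.}
The plan of drawing many subsamples, selecting an easy one and solving it is due to~\cite{LM}. So is the way we choose the target rank in Section~\ref{sec:constant}. We transmit the hash by Shannon's random coding~\cite{Sha}, and we query distances to sets of inputs as in~\cite{DL}. Our lower bound adapts the idea of round elimination~\cite{MNSW}, with information measured in the style of approximate max-information~\cite{DFH}. Exponential perturbations of losses, used in Section~\ref{sec:order}, are a standard device; see~\cite{KV}.

\subsection{Discussion and Open Questions}

Theorem~\ref{thm:informal1} applies at every privacy level, but we do not determine the \emph{worst-case} constant for bounded $\rho$. In that regime the nearest competitors can account for most of $H_k$, and $H_k^+$ and $H_k^-$ are no longer close. Finding this constant is the main question we leave open.

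Another question is efficiency. Algorithm~\ref{alg:identify} and the $O(\log m/(\rho+\sqrt\rho))$ algorithm use only simple functions of the losses. The algorithm behind Theorem~\ref{thm:informal1} also makes $O(\log\log m)$ distance queries, whose running time we do not bound.

\section{Preliminaries}

We write $L=\ln m$ and measure information in nats. From now on, $\eps$ is an accuracy parameter. The sensitivity of $q$ is the supremum of $|q(X)-q(X')|$ over neighboring inputs, and our upper bounds hold for every neighboring relation. We use the following facts freely.
\begin{itemize}
\item Order statistics of sensitivity-1 functions have sensitivity one. Clipping to a public interval, and rounding up or down to an integer, preserve sensitivity one.
\item Every function with values in $[-\frac12,\frac12]$ has sensitivity one.
\item The noise $Z$ of a query with budget $r$ satisfies $\Pr[Z\ge t]\le e^{-rt^2}$ for $t\ge0$.
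\end{itemize}
In the upper bounds, ranks are defined by breaking ties in a fixed order, and $y^*$ is the candidate of rank one.

\subsection{The Binary Tree Algorithm}

Steinke's algorithm repeatedly splits the candidates in two and keeps the half whose minimum loss appears smaller. We will use it as a fallback.

\begin{lemma}[\cite{Ste}]\label{lem:tree}
For every $\rho>0$, the binary tree algorithm has expected error $O(L^{3/2}/\sqrt\rho)$.
\end{lemma}

For two candidates, rounding improves the dependence on $\rho$.

\begin{lemma}\label{lem:two}
One query with budget $\rho$ selects between two candidates with expected error $O(1/(\rho+\sqrt\rho))$.
\end{lemma}

\begin{proof}
Query $q=\lceil(\ell_a-\ell_b)/2\rceil-\frac12$, and return $b$ if the answer is positive and $a$ otherwise. We have $q>0$ exactly when $\ell_a>\ell_b$. Also $|q|\ge\frac12$ and $|\ell_a-\ell_b|\le4|q|$. So the expected error is at most $4|q|e^{-\rho q^2}$. This is $O(1/\sqrt\rho)$, and it is also at most $8q^2e^{-\rho q^2}=O(1/\rho)$.
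\end{proof}

\section{An Instance-Wise Algorithm for Selection}

This section proves our main upper bound.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\eps\in(0,1)$ there is $m_0$ such that the following holds for all $m\ge m_0$ and $\rho>0$. On every input, with probability at least $1-\eps$, Algorithm~\ref{alg:main} has error at most
\[
\nu^+\Big(\frac{\rho}{4+\eps}\Big)+\sqrt{\frac w\rho}.
\]
\end{theorem}

\subsection{Gap Instances, Revisited: Paying by Rank}

We begin with the task of finding $y^*$ itself. In Algorithm~\ref{alg:identify}, $\delta=\eps/100$ and $j_0$ is a sufficiently large integer depending only on $\eps$. The parameters of phase $j\ge j_0$ are
\[
b_j=\begin{cases}j_0^2&j=j_0,\\2j-1&j>j_0,\end{cases}\qquad
n_j=\Big\lceil\frac{2(1+\delta)b_j}{\delta(1-\delta)^2}\Big\rceil,\qquad
\xi_j=\frac{j^{7/8}}{\sqrt\rho}.
\]
If a query would exceed the budget, or if $\cC$ becomes empty, the algorithm stops and returns an arbitrary candidate. A minimum over the empty set is $+\infty$. All queries have sensitivity one, whether or not the estimates $u,v$ are accurate.

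\begin{algorithm}[ht]
\caption{$\Identify_\eps((\ell_y)_{y\in\Y};\rho)$}\label{alg:identify}
\begin{algorithmic}[1]
\State $\cC\gets\Y$ and $J\gets j_0+\lceil\sqrt L\rceil+2$
\For{$j=j_0,\dots,J-1$, as long as $|\cC|\ge2$}
\State Query the two smallest losses in $\cC$ with budget $\rho j^{-3/2}$ each; call the answers $\tilde u,\tilde v$
\State $u\gets\tilde u+\xi_j$,\quad $v\gets\tilde v-\xi_j$,\quad $A\gets\max\{1,v-u\}$
\For{$i\in[n_j]$}
\State Draw independent uniform signs $\sigma_{y,i}\in\{-1,1\}$ for $y\in\Y$
\If{$A=1$}
\State $q\gets\sigma_{y,i}/2$, where $y$ is the best candidate in $\cC$
\Else
\State $q\gets\mathrm{clip}_{[u,v]}\big(\min\{\ell_y:y\in\cC,\ \sigma_{y,i}=-1\}\big)-(u+v)/2$
\EndIf
\State Query $q$ with budget $2\delta/A^2$; let $a_i$ be the answer multiplied by $2/A$
\EndFor
\State $\cC\gets\{y\in\cC:\sum_i\sigma_{y,i}a_i\ge(1-\delta)n_j\}$
\EndFor
\State \Return an element of $\cC$
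\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:identify}
For every $\eps\in(0,1)$ there is $C_\eps\ge1$ such that Algorithm~\ref{alg:identify} returns $y^*$ with probability at least $1-\eps$ whenever
\[
\rho\ge\cost_\eps(\ell):=(4+\eps)H_1+C_\eps G_1.
\]
\end{lemma}

\begin{proof}
Draw all signs and standardized noises in advance. Consider the \emph{ideal} process that runs all phases with $a_i=\sigma_{y^*,i}+Z_i$, where $Z_i\sim\cN(0,1/\delta)$ is the rescaled noise of the corresponding query. Let $\cC_j$ be its candidate set before phase $j$, for $j_0\le j\le J$.

\paragraph{Good events.}
\begin{itemize}
\item $\cE_1$: in each phase $j$, the noises in $\tilde u$ and $\tilde v$ have absolute value at most $\xi_j$.
\item $\cE_2$: $y^*\in\cC_J$.
\item $\cE_3$: for $j_0<j\le J$, the set $\cC_j$ has no candidate with rank in $[2,e^{(j-2)^2}]$.
\end{itemize}
Phase $j$ violates $\cE_1$ with probability at most $4e^{-j^{1/4}}$. It discards $y^*$ with probability at most $e^{-\delta^3n_j/2}\le e^{-\delta^2j}$. For $y\ne y^*$, the variables $\sigma_{y,i}a_i$ are independent and satisfy
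\[
\E e^{\theta\sigma_{y,i}a_i}=\cosh(\theta)\,e^{\theta^2/(2\delta)}\le e^{\theta^2(1+1/\delta)/2}.
\]
So $y$ passes the test of phase $j$ with probability at most $\exp\big(-\frac{n_j\delta(1-\delta)^2}{2(1+\delta)}\big)\le e^{-b_j}$. The phases are independent, so $\Pr[y\in\cC_j]\le e^{-(j-1)^2}$ for $j>j_0$. Thus $\cE_3$ fails at index $j$ with probability at most $e^{-(2j-3)}$. All three bounds are summable in $j$. For large $j_0$, the three events hold together with probability at least $1-\eps$. Assume that they do.

\paragraph{From good events to correctness.}
Ignore the budget limit for now, and suppose that $\cC=\cC_j$ at the start of phase $j$. Then $y^*$ is the best candidate in $\cC$. By $\cE_1$, we have $\ell_{y^*}\le u$, and all other losses in $\cC$ are at least $v$. Both definitions of $q$ therefore give $q=A\sigma_{y^*,i}/2$. By induction, the algorithm follows the ideal process until it stops. Since $e^{(J-2)^2}\ge m$, we have $\cC_J=\{y^*\}$, so the output is $y^*$.

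\paragraph{Bounding the budget.}
For $t\ge0$, let $\psi(t)=D_{1,\lfloor e^t\rfloor+1}$. Using $\ln\frac i{i-1}\le\frac1i+\frac1{i(i-1)}$, we get
\begin{equation}\label{eq:integral}
\int_0^\infty\frac{dt}{\psi(t)^2}=\sum_{i\ge2}\frac{\ln(i/(i-1))}{D_{1,i}^2}\le H_1+G_1\le\rho.
\end{equation}
As $\psi$ is nondecreasing, this implies $\psi(t)\ge\sqrt{t/\rho}$. Let $A_j$ be the value of $A$ in phase $j$. For $j>j_0$, events $\cE_1$ and $\cE_3$ give
\[
A_j\ge\psi((j-2)^2)-4\xi_j\ge(1-\delta)\psi((j-2)^2),
\]
because $4j^{7/8}\le\delta(j-2)$ when $j_0$ is large. In the first phase, $D_{1,2}\ge\sqrt{C_\eps/\rho}$ gives $A_{j_0}\ge D_{1,2}-4\xi_{j_0}\ge(1-\delta)D_{1,2}$ when $C_\eps$ is large.

For large $j_0$, the estimates $\tilde u,\tilde v$ cost at most $\delta\rho$ in total, and $b_j\le(1+\delta)\big((j-2)^2-(j-3)^2\big)$ for all $j>j_0$. By monotonicity of $\psi$ and~\eqref{eq:integral}, the total budget used is at most
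\begin{align*}
\delta\rho+\sum_j\frac{2\delta n_j}{A_j^2}
&\le\delta\rho+(4+25\delta)\Big(j_0^2G_1+\sum_{j>j_0}\frac{b_j}{\psi((j-2)^2)^2}\Big)\\
&\le\delta\rho+(4+30\delta)\big(H_1+(1+j_0^2)G_1\big).
\end{align*}
For large $C_\eps$ this is at most $\rho$, so the budget limit never interrupts the algorithm.
\end{proof}

\subsection{A Binary Tree with Constraints}

Among several subsamples, we will want the one of smallest minimum loss on which Lemma~\ref{lem:identify} is affordable. This constrained optimum can have large sensitivity, so we cannot query it directly. We query distances instead.

Give $\R^\Y$ the metric $d(z,z')=\lceil\|z-z'\|_\infty\rceil$. A function of the loss vector $\ell$ that is 1-Lipschitz for $d$ has sensitivity one. Fix public nonempty sets $S_1,\dots,S_M\subseteq\Y$ and public regions $F_1,\dots,F_M\subseteq\R^\Y$, where $M\ge2$. Call an index $t$ \emph{$r$-safe at $z$} if $F_t$ contains every $z'$ with $d(z,z')\le r$. For $I\subseteq[M]$, let
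\[
v_t(z)=\min_{y\in S_t}z_y,\qquad V_r(I,z)=\min\{v_t(z):t\in I\text{ is $r$-safe at }z\}.
\]

\begin{lemma}\label{lem:constrained}
Let $\beta\in(0,1)$, $n=\lceil\log_2M\rceil$ and $\eta=2n\sqrt{n\ln(n/\beta)/\rho}$. There is an algorithm with budget $\rho$ and the following guarantee. If $V_\eta([M],\ell)<\infty$, then with probability at least $1-\beta$ it returns an index $t$ with $\ell\in F_t$ and $v_t(\ell)\le V_\eta([M],\ell)+\eta$.
\end{lemma}

\begin{proof}
By repeating indices, assume $M=2^n$. Let $h=\lceil\eta/n\rceil$ and $a=h-1$, so that $na\le\eta$. Start with $I=[M]$ and $r=na$. In each of $n$ rounds, split $I$ into halves $I_1,I_2$ and define
\[
\cB_b=\{z:V_{r-a}(I_b,z)>V_r(I,z)+a\}\qquad(b=1,2).
\]

We claim that $\cB_1$ and $\cB_2$ are at distance at least $h$. Otherwise, there are $z\in\cB_1$ and $z'\in\cB_2$ with $d(z,z')\le a$. Both $V_r(I,z)$ and $V_r(I,z')$ are finite; let $t$ and $t'$ attain them. The definitions of $\cB_1,\cB_2$ force $t\in I_2$ and $t'\in I_1$. By the triangle inequality, $t'$ is $(r-a)$-safe at $z$, and $t$ is $(r-a)$-safe at $z'$. Hence
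\[
v_{t'}(z)>v_t(z)+a\qquad\text{and}\qquad v_t(z')>v_{t'}(z')+a.
\]
Adding these gives a contradiction, since $v_t$ and $v_{t'}$ each change by at most $a$ between $z$ and $z'$.

Query $\min\{h,d(\ell,\cB_1)\}$ with budget $\rho/n$. Move to $I_2$ if the answer is below $h/2$, and to $I_1$ otherwise. Then decrease $r$ by $a$. The query equals $0$ on $\cB_1$ and $h$ on $\cB_2$. So we move to a half $I_b$ with $\ell\in\cB_b$ with probability at most $e^{-\rho h^2/(4n)}\le\beta/n$. If this never happens, the final index satisfies $V_0(\{t\},\ell)\le V_{na}([M],\ell)+na\le V_\eta([M],\ell)+\eta$. This gives both conclusions.
\end{proof}

\subsection{The Full Algorithm and Its Guarantee}

Algorithm~\ref{alg:main} combines the two lemmas. We write $z|_S$ for the restriction of $z$ to $S$. An instance with a single candidate has cost zero.

\begin{algorithm}[ht]
\caption{$\textsc{SampleIdentify}_\eps((\ell_y)_{y\in\Y};\rho)$}\label{alg:main}
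\begin{algorithmic}[1]
\State $\delta\gets\eps/20$
\For{$p=2^{-3},2^{-4},\dots,2^{-\lceil\log_2m\rceil-3}$}
\State Draw $\lceil40\ln(1/\delta)\rceil$ subsets of $\Y$, including each candidate independently with probability $p$
\EndFor
\State Call the subsets $S_1,\dots,S_M$, replacing any empty one by a fixed singleton
\State $F_t\gets\{z\in\R^\Y:\cost_\delta(z|_{S_t})\le(1-\delta)\rho\}$ for $t\in[M]$
\State Choose $t$ by Lemma~\ref{lem:constrained}, with budget $\delta\rho$ and $\beta=\delta$
\State \Return $\Identify_\delta(\ell|_{S_t};(1-\delta)\rho)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ attain $\nu^+(\rho/(4+\eps))$, so that $\rho\ge(4+\eps)H_k^+$. Call a subsample \emph{good} if its best member has rank at most $k$ in $\Y$, and its $j$-th best member, if any, has rank greater than $jk$ for each $j\ge2$.

\paragraph{A good subsample exists.}
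One of the rates satisfies $\frac1{16}<kp\le\frac18$. At this rate, exactly one of the first $k$ ranks is sampled with probability $kp(1-p)^{k-1}\ge\frac1{16}\cdot\frac78$. Given this, the subsample is good unless, for some $n\ge1$, it has at least $n$ members with ranks in $(k,(n+1)k]$. That has probability at most
\[
\sum_{n\ge1}\binom{nk}{n}p^n\le\sum_{n\ge1}(e/8)^n<0.52.
\]
So each subsample at this rate is good with probability at least $1/40$. With probability at least $1-\delta$, some subsample $S$ is good.

\paragraph{A good subsample is safe.}
Use a superscript $S$ for the quantities~\eqref{eq:H} of $\ell|_S$. We have $D^S_{1,j}\ge D_{k,jk}$ for $j\ge2$, and
\[
\frac1{jD_{k,jk}^2}\le\sum_{i=(j-1)k}^{jk-1}\frac1{iD_{k,i}^2}\qquad\text{for }j\ge3.
\]
Therefore $G_1^S\le G_k$ and $H_1^S\le H_k+G_k$.

Since $M=O_\eps(L)$, the parameter in Lemma~\ref{lem:constrained} is $\eta=O_\eps\big((\ln L)^{3/2}(\ln\ln L)^{1/2}\big)/\sqrt\rho$. For large $m$, this and $\rho\ge wG_k$ give
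\[
2\eta\le\delta\sqrt{w/\rho}\le\delta D_{k,2k}.
\]
If $d(z,\ell)\le\eta$, then replacing $\ell$ by $z$ decreases each $D^S_{1,j}$ by at most $2\eta\le\delta D^S_{1,j}$. Once $w\ge1+C_\delta$, it follows that
\[
\cost_\delta(z|_S)\le\frac{(4+\delta)(H_k+G_k)+C_\delta G_k}{(1-\delta)^2}\le\frac{(4+\delta)H_k^+}{(1-\delta)^2}\le(1-\delta)\rho.
\]
Thus the index of $S$ is $\eta$-safe at $\ell$, and $V_\eta([M],\ell)\le\ell_{(k)}$.

\paragraph{Conclusion.}
Except with probability $\delta$, Lemma~\ref{lem:constrained} returns a subsample whose cost is at most $(1-\delta)\rho$ and whose minimum loss is at most $\ell_{(k)}+\eta$. Except with probability $\delta$, Lemma~\ref{lem:identify} finds its best member. So the error is at most $\Delta_k+\sqrt{w/\rho}$ with probability at least $1-3\delta\ge1-\eps$.
\end{proof}

\section{A Matching Lower Bound}

In \emph{counting} Selection, the input consists of records $x_1,\dots,x_n\in\{0,1\}^\Y$, the losses are $\ell_y=\sum_ax_a(y)$, and neighbors differ by replacing one record. Fix an integer profile $0\le\ell_{(1)}\le\dots\le\ell_{(m)}\le n$. For a bijection $\phi:[m]\to\Y$, define the input $X^\phi$ by
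\[
x_a(\phi(i))=\mathbf 1[a\le\ell_{(i)}].
\]
Candidate $\phi(i)$ then has loss $\ell_{(i)}$. In this section, we call $i$ its rank.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $m_0$ such that the following holds for all $m\ge m_0$, all $\rho>0$ and all integer profiles. Run any algorithm with budget $\rho$, which may depend on the profile, on $X^\phi$ for a uniformly random $\phi$. With probability at least $1-\eps$, the rank $k$ of its output satisfies $\rho\ge(4-\eps)H_k^-$. In particular, its error is then at least $\nu^-(\rho/(4-\eps))$.
\end{theorem}

The next lemma compares this bound with Theorem~\ref{thm:main} on an arbitrary profile.

\begin{lemma}\label{lem:compare}
There is an absolute constant $C$ such that $\nu^+(Cw^3r)\le\nu^-(r)+1/\sqrt r$ for all $r>0$ and all profiles, provided $w\ge3$.
\end{lemma}

So Algorithm~\ref{alg:main} with budget $O(w^3)\rho$ achieves error $\nu^-(\rho)+O(1/\sqrt\rho)$, while error $\nu^-(\rho)$ is necessary with budget $\rho$.

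\subsection{Three Tools}

For distributions $P,Q$, write $P\preceq_{a,\delta}Q$ if $P(E)\le e^aQ(E)+\delta$ for all events $E$. We use the same notation for random variables. The relation is preserved when the same function is applied to both sides. The first two lemmas below are standard in privacy analysis (see~\cite{DL,BS}). The third is a special case of the entropy contraction in~\cite{CGM}. Appendix~\ref{app} proves all three, as well as Lemma~\ref{lem:compare}.

\begin{lemma}\label{lem:dom}
\textup{(i)} $P\preceq_{2,\KL(P\|Q)}Q$.
\textup{(ii)} Suppose that $P\preceq_{a,\delta}Q$, and that two kernels satisfy $K(\cdot|s)\preceq_{a',\delta'}K'(\cdot|s)$ for every $s$. Then the joint laws satisfy $P\otimes K\preceq_{a+a',\delta+\delta'}Q\otimes K'$.
\end{lemma}

\begin{lemma}\label{lem:oracles}
Let an adaptive algorithm spend budget at most $r$. Consider two oracles that add the prescribed Gaussian noise to means which differ by at most $D/2$ on each query. Let $P,Q$ be the laws of the two transcripts, and let $b=rD^2/4$. Then $\KL(P\|Q)\le b$, and $P\preceq_{b+2\sqrt{b\ln(1/\delta)},\delta}Q$ for every $\delta\in(0,1)$.
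\end{lemma}

\begin{lemma}\label{lem:slice}
Let $U$ be a uniformly random $n$-element subset of a fixed finite set, and let $Z$ be any random variable. Given $(U,Z)$, let $T$ be a uniformly random $k$-element subset of $U$. Then $I(T;Z)\le\frac knI(U;Z)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a rank $k$ \emph{hard} if $\rho<(4-\eps)H_k^-$. For each hard $k$ and large $m$, we will prove that
\begin{equation}\label{eq:goal}
\Pr[y_\out\in T]\le3L^{-2},\qquad\text{where }T=\phi(\{k,\dots,2k-1\}).
\end{equation}
The hard ranks can be covered greedily by at most $1+\log_2m$ intervals $[k,2k)$ with $k$ hard, so the theorem follows by a union bound. Fix a hard $k$. By conditioning on its coins, we may assume that the algorithm is deterministic.

The idea is to hide $T$ in a chain of increasingly large sets. Until the algorithm has nearly located $T$ within one of them, what it knows about that set says almost nothing more about $T$.

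\paragraph{Scales.}
Let $R=\lfloor e^{w/2}\rfloor$ and $s=\ln R$. For $j\ge1$, put $i_j=k+kR^j-1$ and $d_j=D_{k,i_j}$. Let $J$ be the number of indices $j\ge1$ with $\rho d_j^2\le L^2$. These indices form an initial segment, and they satisfy $i_j\le m$. In particular, $J\le L$.

We have $i_1<e^wk$ and $\sum_{i_j<i\le i_{j+1}}1/i\le\ln(i_{j+1}/i_j)\le s$. The ranks beyond $i_{J+1}$ contribute at most $L\cdot\rho/L^2$ to $H_k^-$. Hence
\[
H_k^-\le s\sum_{j=1}^Jd_j^{-2}+\frac\rho L.
\]
Since $k$ is hard, for large $m$ this gives $J\ge1$ and
\[
\rho\le\sum_{j=1}^Jr_j,\qquad\text{where }r_j=(4-\eps/2)\,s/d_j^2.
\]
Divide the execution into $J$ consecutive blocks, with block $j$ spending at most $r_j$. A query that crosses a boundary is replaced by several copies whose budgets add up to the original budget. The budget-weighted average of their answers has the original distribution. Let $\tau_j$ be the transcript of the first $j$ blocks.

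\paragraph{Views and midpoint oracles.}
For $j\le J$, let $W_j$ be the restriction of $\phi$ to the ranks outside $[k,i_j]$. It determines the set $U_j=\phi([k,i_j])$, which has size $kR^j$. For $j<J$, it also determines $W_{j+1}$. Given $W_j$, the set $T$ is a uniform $k$-element subset of $U_j$. Given $W_{j+1}$, the set $U_j$ is a uniform subset of $U_{j+1}$ of its size.

Two inputs consistent with $W_j$ differ only in records $a$ with $\ell_{(k)}<a\le\ell_{(i_j)}$. The values of a sensitivity-1 query on these inputs therefore span an interval of length at most $d_j$, which we call its \emph{$W_j$-interval}. The \emph{$W_j$-oracle} answers each query with the midpoint of this interval plus the prescribed noise.

Apply Lemma~\ref{lem:oracles} with $b=r_jd_j^2/4=(1-\eps/8)s$ and $\delta=L^{-3}$. Since $s/\ln L\to\infty$, for large $m$ we obtain, for every $\phi$ and every earlier transcript,
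\begin{equation}\label{eq:block}
\text{block $j$ on input }X^\phi\ \ \preceq_{s-5\ln L,\ L^{-3}}\ \ \text{block $j$ with the $W_j$-oracle}.
\end{equation}
The right side depends on $\phi$ only through $W_j$. So~\eqref{eq:block} remains true when the left side is averaged over the conditional law of $\phi$ given $(T,W_j,\tau_{j-1})$.

\paragraph{Simulating the transcript.}
We show by induction that for each $j\in[J]$ there is a simulator that produces a transcript $\tau_j'$ from $W_j$ and independent randomness, with two properties.
\begin{enumerate}
\item[(a)] It runs the algorithm for $j$ blocks, and answers each query with some point of its $W_j$-interval plus the prescribed noise.
\item[(b)] $(T,W_j,\tau_j)\preceq_{a_j,\delta_j}(T,W_j,\tau_j')$, where $a_j=js-5\ln L$ and $\delta_j=2jL^{-3}$.
\end{enumerate}

\paragraph{Base case.}
Use the $W_1$-oracle and apply~\eqref{eq:block}.

\paragraph{Inductive step.}
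Let $j<J$. By~(a), every mean used to produce $\tau_j'$ lies within $d_{j+1}/2$ of the mean used by the $W_{j+1}$-oracle. Mutual information is at most the average KL divergence to any fixed reference law. Conditionally on $W_{j+1}$, we take the transcript of that oracle as the reference. Lemma~\ref{lem:oracles} and convexity of KL divergence then give
\[
I(U_j;\tau_j'\mid W_{j+1})\le\rho d_{j+1}^2/4\le L^2.
\]
Given $(W_j,\tau_j')$, the set $T$ is still uniform in $U_j$. So Lemma~\ref{lem:slice} yields
\begin{equation}\label{eq:dilute}
I(T;\tau_j'\mid W_{j+1})\le R^{-j}L^2.
\end{equation}

Now draw a fresh copy of $W_j$ from its conditional law given $W_{j+1}$, and run the simulator on this copy. Call the result $\tau_j''$. Given $W_{j+1}$, it has the same law as $\tau_j'$ and is independent of $T$. The left side of~\eqref{eq:dilute} is thus the KL divergence of $(T,W_{j+1},\tau_j')$ from $(T,W_{j+1},\tau_j'')$. Combining (b) with Lemma~\ref{lem:dom}(i), and using $e^{a_j}R^{-j}L^2=L^{-3}$, we get
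\[
(T,W_{j+1},\tau_j)\ \preceq_{a_j+2,\ \delta_j+L^{-3}}\ (T,W_{j+1},\tau_j'').
\]
Define $\tau_{j+1}'$ by extending $\tau_j''$ through block $j+1$ with the $W_{j+1}$-oracle. Property~(a) holds because every input consistent with the fresh copy of $W_j$ is consistent with $W_{j+1}$. Property~(b) follows from~\eqref{eq:block} and Lemma~\ref{lem:dom}(ii), as $a_j+2+s-5\ln L\le a_{j+1}$.

\paragraph{Conclusion.}
The output is a function of $\tau_J$. The output computed from $\tau_J'$ is independent of $T$ given $W_J$, so it lies in $T$ with probability at most $R^{-J}$. By~(b),
\[
\Pr[y_\out\in T]\le e^{a_J}R^{-J}+\delta_J\le L^{-5}+2L^{-2}\le3L^{-2}.
\]
This proves~\eqref{eq:goal} and the theorem.\qed

\section{From Instances to Worst-Case Expected Error}

Let $\mathrm{err}(m,\rho)$ be the infimum of the expected errors that can be guaranteed with budget $\rho$, over all Selection problems with $m$ candidates and all inputs.

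\begin{theorem}\label{thm:worst}
\textup{(i)} For all $m\ge2$ and $\rho>0$, we have $\mathrm{err}(m,\rho)=O(\ln m/(\rho+\sqrt\rho))$.

\textup{(ii)} Let $m\to\infty$ with $\rho/(\ln\ln m)^4\to\infty$ and $\rho/\ln m\to0$. Then
\[
\mathrm{err}(m,\rho)=\Big(\frac{2\pi^2}3+o(1)\Big)\frac{\ln m}\rho,
\]
and the lower bound holds already for counting Selection.
\end{theorem}

\subsection{All Budgets: Proof of Theorem~\ref{thm:worst}(i)}\label{sec:order}

Let $f(\rho)=L/(\rho+\sqrt\rho)$ and $\lambda=c(\rho+\sqrt\rho)$, where $c>0$ is a small absolute constant. Draw public independent standard exponential variables $E_y$, and run $\Identify_{1/20}$ on the losses $\ell_y'=\ell_y-E_y/\lambda$. Call this the \emph{perturbed algorithm}. Primes below refer to the losses $\ell'$.

Let $N(t)$ count the candidates with $\ell'_y\le\min_{y'}\ell'_{y'}+t/\lambda$. Conditioning on all variables except $E_y$, the exponential tail gives
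\[
\Pr\Big[\ell_y'\le\min_{y'\ne y}\ell'_{y'}+t/\lambda\Big]\le e^t\Pr\Big[\ell_y'\le\min_{y'\ne y}\ell'_{y'}\Big].
\]
Summing over $y$ shows that $\E N(t)\le e^t$. By Markov's inequality for $N(t)-1$,
\[
\Pr\big[\exists j\ge1:N(j/100)\ge2^j\big]\le\sum_{j\ge1}2^{1-j}(e^{j/100}-1)<\frac1{20}.
\]
Outside this event, $\Delta'_i\ge\lfloor\log_2i\rfloor/(100\lambda)$ for all $i\ge2$. Grouping the ranks dyadically,
\[
H_1'+G_1'\le2\sum_{j\ge1}\min\{1,(100\lambda/j)^2\}=O(\min\{\lambda,\lambda^2\})=O(c\rho).
\]
For small $c$, Lemma~\ref{lem:identify} therefore applies. Also, $\max_yE_y\le L+3$ except with probability $e^{-3}<1/20$. So with probability at least $3/4$, the perturbed algorithm has error at most $(L+3)/\lambda=O(f(\rho))$ for the original losses.

To bound the expectation, let $\cA_0$ be the binary tree algorithm. For $n\ge1$, let $\cA_n$ run the perturbed algorithm with budget $\rho/4$ and, independently, $\cA_{n-1}$ with budget $\rho/2$. It then chooses between the two outputs by Lemma~\ref{lem:two}, with budget $\rho/4$. The worst-case expected errors satisfy
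\[
e_n(\rho)\le Cf(\rho)+\tfrac14e_{n-1}(\rho/2)
\]
for an absolute constant $C$. Since $f(\rho/2)\le2f(\rho)$, we get $e_n(\rho)\le2Cf(\rho)+4^{-n}e_0(2^{-n}\rho)$. By Lemma~\ref{lem:tree}, the last term is $O(2^{-3n/2}L^{3/2}/\sqrt\rho)$. It is at most $f(\rho)$ for a large enough $n$.\qed

\subsection{The Exact Constant: Proof of Theorem~\ref{thm:worst}(ii)}\label{sec:constant}

Write $\zeta=\sum_{d\ge1}d^{-2}=\pi^2/6$, and fix a small $\eps>0$.

\paragraph{Upper bound.}
Round all losses down to integers. This preserves sensitivity one and changes the error by at most $1=o(L/\rho)$. Let $\lambda=\rho/((4+\eps)(1+\eps)\zeta)$, and let $N_j$ be the number of ranks $i$ with $\Delta_i\le j$. Choose an integer $j^*\ge0$ that maximizes $\ln N_j-\lambda j$, and set $k=N_{j^*}$. Comparison with $j=0$ gives $\Delta_k\le j^*\le L/\lambda$. Comparison with $j=j^*+d$ gives $t_d:=\ln(N_{j^*+d}/k)\le\lambda d$.

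Every rank $i\in(N_{j^*+d-1},N_{j^*+d}]$ has $D_{k,i}\ge d$. Summation by parts now gives
\[
H_k\le\sum_{d\ge1}\frac{t_d-t_{d-1}}{d^2}=\sum_{d\ge1}t_d\Big(\frac1{d^2}-\frac1{(d+1)^2}\Big)\le\lambda\zeta.
\]
Since $G_k\le1$ and $w=o(\rho)$, we have $H_k^+\le\rho/(4+\eps)$ for large $m$. By Theorem~\ref{thm:main}, the error is at most $(4\zeta+O(\eps))L/\rho$ with probability at least $1-\eps$.

Now run this algorithm with budget $(1-2\sqrt\eps)\rho$. Independently, run the algorithm of part~(i) with budget $\sqrt\eps\rho$. Spend the remaining budget on Lemma~\ref{lem:two} to choose between the outputs. The expected error is at most
\[
(4\zeta+O(\sqrt\eps))\frac L\rho+\eps\cdot O\Big(\frac L{\sqrt\eps\rho}\Big)+O\Big(\frac1{\sqrt\eps\rho}\Big)=(4\zeta+O(\sqrt\eps)+o(1))\frac L\rho.
\]

\paragraph{Lower bound.}
Let $\lambda=(1+\eps)\rho/((4-\eps)\zeta)$, and take the profile $\ell_{(i)}=\lceil(\ln i)/\lambda\rceil$. Then $D_{k,i}\le\lceil\ln(i/k)/\lambda\rceil$ for $i>k$. Since $w\ll\lambda\ll L$, we have, uniformly over $k\le m^{1-\eps}$,
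\[
H_k^-\ge\int_{w+1}^{\eps L}\frac{dt}{\lceil t/\lambda\rceil^2}=(1-o(1))\lambda\zeta>\frac\rho{4-\eps}.
\]
By Theorem~\ref{thm:lower}, the output of any algorithm has rank greater than $m^{1-\eps}$ with probability at least $1-\eps$. On some input $X^\phi$, its expected error is therefore at least $(1-\eps)^2L/\lambda=(4\zeta-O(\eps))L/\rho$.

Letting $\eps\to0$ in both bounds completes the proof, as $4\zeta=2\pi^2/3$.\qed

\appendix

\section{Proofs of Lemmas~\ref{lem:compare}--\ref{lem:slice}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $k$ attain $\nu^-(r)$, and put $a=1/\sqrt r$ and $N=\lceil4w\rceil$. We have $\sum_{e^wk\le i\le2^Nk}1/i\ge4$ and $H_k^-\le r$. Hence $D_{k,2^Nk}\ge2a$, which also holds trivially if $2^Nk>m$.

Let $j\ge0$ be the first index with $D_{2^jk,2^{j+1}k}\ge a/N$, and put $k'=2^jk$. Then $k'\le m$. Also $j<N$, since otherwise the triangle inequality for $D$ would give $D_{k,2^Nk}<a$. By the choice of $j$, we have $\Delta_{k'}\le\Delta_k+a$ and $G_{k'}\le N^2r$.

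The ranks $i\le2^Nk$ contribute at most $NG_{k'}$ to $H_{k'}$. For larger $i$, we have $D_{k',i}\ge D_{k,i}-a\ge D_{k,i}/2$, so these ranks contribute at most $4H_k^-$. Altogether, $H_{k'}^+\le(N^3+4+wN^2)r=O(w^3)r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
For (i), we may assume that $f=dP/dQ$ exists. The function $f\ln f-f+1$ is nonnegative, and it is at least $f$ where $f>e^2$. Its expectation under $Q$ is $\KL(P\|Q)$. So $P[f>e^2]\le\KL(P\|Q)$, which gives the claim.

For (ii), let $E_s$ be the section of an event $E$ at $s$, and let $g(s)=\min\{1,e^{a'}K'(E_s|s)\}$. Then $K(E_s|s)\le g(s)+\delta'$. Since $0\le g\le1$, integrating over its level sets gives $\E_Pg\le e^a\E_Qg+\delta$. Combining the two inequalities proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracles}]
Let $v_i$ be the budget of query $i$ times the squared difference of its two means. It is determined before the answer is drawn, and $\sum_iv_i\le b$. Under $P$, the log-likelihood ratio is $\Lambda=\sum_i(v_i+\sqrt{2v_i}\,Z_i)$, where the $Z_i$ are fresh standard Gaussians. Thus $\KL(P\|Q)=\E\Lambda\le b$. Iterated conditioning gives $\E\exp(\theta\sum_i\sqrt{2v_i}\,Z_i-\theta^2\sum_iv_i)=1$. Taking $\theta=t/(2b)$ and applying Markov's inequality, we get $P[\Lambda>b+t]\le e^{-t^2/(4b)}$. Now set $t=2\sqrt{b\ln(1/\delta)}$.
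\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
List $U$ in a uniformly random order $u_1,\dots,u_n$, and take $T=\{u_1,\dots,u_k\}$. Put $c_i=I(u_i;Z\mid u_{<i})$. Then $I(U;Z)=\sum_{i\le n}c_i$ and $I(T;Z)=\sum_{i\le k}c_i$. It suffices to show that $c_i$ is nondecreasing.

Let $N$ be the number of elements of the ground set outside $u_{<i}$. Given $(u_{<i},Z)$, the variables $u_i$ and $u_{i+1}$ have the same law on these $N$ elements. Expanding both terms in entropies therefore gives
\[
c_{i+1}-c_i=I(u_i;u_{i+1}\mid u_{<i},Z)-\ln\frac N{N-1}.
\]
The two variables are always distinct, whereas two independent samples from their common law are distinct with probability at most $1-1/N$. By data processing, their conditional mutual information is at least $\ln\frac N{N-1}$.
\end{proof}

\end{document}
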